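\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{The saturation order of samplets on generic submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a region of $\R^d$, the coefficient decay of samplets that annihilate
polynomials of degree $q$ saturates at the H\"older exponent $q+1$. We
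determine the saturation order when the data sites lie on a generic
submanifold of dimension $k<d$. For every sufficiently large $q$ and at almost
every point, it is exactly the largest integer $m$ with
$\binom{m+k-1}{k}\leq\binom{q+d}{d}$. It therefore grows like
$(k!/d!)^{1/k}q^{d/k}$, although the samplets are built without any knowledge
of the manifold. The underlying result is a maximal rank theorem: on a generic
germ, ambient polynomials of large degree reproduce as many orders of an
intrinsic Taylor expansion as their dimension permits. It also yields an
optimal zero estimate on generic germs and settles a range of cases, with
unbounded multiplicity, of Huizenga's conjecture on interpolation on surfaces.
\end{abstract}

\maketitle

\section{Introduction}
Many point clouds are samples of a curve, a surface or another submanifold of
$\R^d$. Multiresolution bases for such data can be built without charts by
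imposing vanishing moments against the ambient polynomials of degree at most
$q$. This is the case for the wavelets of Tausch and White \cite{TW} and for
\emph{samplets} \cite{HM}. Avesani, Giacchi and Multerer \cite{AGM} estimate
the local H\"older exponent of a signal from the decay of its samplet
coefficients along a branch of the cluster tree. Their decay bound, proved on
regions of $\R^d$, stops improving at the exponent $q+1$, and they regard the
polynomial degree as the limit of detectable smoothness. They then apply the
same algorithm to data on a sphere and on a scanned surface. This raises the
question of where the decay saturates on a curved submanifold $M$ of dimension
$k<d$.

If $M$ is flat, most ambient polynomials are redundant and the answer is $q+1$.
If $M$ is curved, their restrictions may be linearly independent and may
reproduce further terms of a Taylor expansion on $M$. Counting coefficients
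shows that the order of reproduction cannot exceed
\begin{equation}\label{eq:mq}
m_q:=\max\bigg\{m:\binom{m+k-1}{k}\leq\binom{q+d}{d}\bigg\}
=\big(1+o(1)\big)\Big(\frac{k!}{d!}\Big)^{1/k}q^{d/k}.
\end{equation}
This bound need not be attained. For surfaces in $\R^3$ we have $m_2=4$, but
quadratics have order $3$ at every point of every surface.

In numerical analysis and statistics, ambient polynomials are used on manifolds
to recover the rates of the flat case, see \cite{BL,HRW}, and the limit theory
of samplets in \cite{GMQ} concerns full-dimensional densities. Their finer
local structure has been studied by Bos and Calvi \cite{BC} and by Izumi
\cite{Izumi} through the least spaces of de Boor and Ron \cite{dBR}. For
generic curves, the order $m_q$ is attained by a classical Wronskian argument,
cf.\ \cite{BC,CM,Izumi}. That argument fails for $k\geq2$. There, Masser's zero
estimate \cite{Masser}, applied to exponential parametrizations, gives the
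order of magnitude $q^{d/k}$ with a smaller constant. The closest work that we
know is due to Huizenga \cite{Huizenga}. He conjectures a list of all cases in
which multiple points on a very general algebraic surface in $\mathbb{P}^3$
fail to impose the expected number of conditions, and proves it for
multiplicities up to four. A single point on a very general quartic had been
treated by De Volder and Laface, see \cite[Proposition 2.11]{Huizenga}; in our
terms, the order is then $2q-1$ for $q\geq 2$. The asymptotic theorem of
Alexander and Hirschowitz \cite{AH} requires bounded multiplicities. The recent
results on Nagata's conjecture and on maximal Seshadri constants, see
\cite{Ito,OpenAI,Tevelev}, give volume bounds for many points on a fixed
variety. They do not give the exact rank at one point of high multiplicity on a
generic germ.

We prove that the bound \eqref{eq:mq} is attained on generic submanifolds of
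every dimension and codimension as soon as $q\geq q_0(d)$. We also prove that
it is the true saturation order of samplets: for $N$ sites and $N$ large, the
coefficients of a typical smooth signal on level $j$ of a branch are bounded by
$\sqrt N\,2^{-j(m_q+k/2)}$ up to a constant, and this rate cannot be improved.
A threshold $q_0(d)$ is necessary, but we do not compute it.

The proof of the first result has two stages. We begin by establishing the
dimension count up to a factor $1+o(1)$, both for Taylor expansions and for
expansions accompanied by one transversal derivative. This uses a block version
of Hirschowitz's Horace method \cite{Hirschowitz} and a degeneration of
monomial spaces. Such degenerations are standard, cf.\ \cite{Ito}, and changing
a simplex two axes at a time is modelled on the ellipsoid embeddings of Buse
and Hind \cite{BH}. We then remove the error term. By differentiating a
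hypothetical linear relation with respect to the manifold, we obtain more
relations than the first stage allows. Differentiation in families goes back to
Terracini, see also \cite{EKL}; our contribution at this stage is the count of
the derived relations.

Section~\ref{sec:prelim} fixes the setting. The maximal rank theorem is proved
in Section~\ref{sec:rank} and applied to samplets in Section~\ref{sec:decay}.
Section~\ref{sec:examples} discusses low degrees and algebraic manifolds, and
Section~\ref{sec:conclusion} lists what remains open.

The notation $A\lesssim B$ means $A\leq CB$ with a constant independent of the
asymptotic parameters, which are the degree in Section~\ref{sec:rank} and the
scale and the data sites in Section~\ref{sec:decay}. A two-sided bound is
denoted by $A\sim B$. We let $\N=\{0,1,\ldots\}$.

\section{Preliminaries and notation}\label{sec:prelim}
We fix integers $1\leq k<d$ and denote by $\Pcal_q$ the real polynomials in $d$
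variables of degree at most $q$. Let $M\subset\R^d$ be a smooth embedded
submanifold of dimension $k$.

\subsection{Polynomial reproduction on a submanifold}
Let $\mf=(t_1,\ldots,t_k)$ and set
\[
A_m:=\R[t_1,\ldots,t_k]/\mf^m,\qquad \dim A_m=\binom{m+k-1}{k}.
\]
Every $\bs\gamma\in A_m^d$ defines a linear map
\begin{equation}\label{eq:E}
E_{q,m}\colon\Pcal_q\to A_m,\qquad p\mapsto p(\bs\gamma).
\end{equation}
At a point $\bs x_0\in M$, we take for $\bs\gamma$ the Taylor expansion of a
local parametrization with $\bs\gamma(\bs0)=\bs x_0$. The rank of \eqref{eq:E}
does not depend on the parametrization.

\begin{definition}
The \emph{order} $s_q(\bs x_0)$ is the largest $m$ for which $E_{q,m}$ is
surjective. The point $\bs x_0$ is \emph{nonspecial in degree $q$} if $E_{q,m}$
is injective or surjective for every $m$.
\end{definition}

Writing $M$ as a graph shows that $q+1\leq s_q(\bs x_0)\leq m_q$. A point is
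nonspecial if and only if $E_{q,m_q}$ is surjective and $E_{q,m_q+1}$ is
injective. In that case $s_q(\bs x_0)=m_q$.

Smoothness is measured as in \cite{AGM}, but in a chart. We write
$f\in C^\alpha(\bs x_0)$ for $f\colon M\to\R$ if there is a polynomial $P$ of
degree at most $\lfloor\alpha\rfloor$ such that
$|f(\bs\gamma(\bs t))-P(\bs t)|\lesssim\|\bs t\|_2^\alpha$ near $\bs 0$.

\subsection{Samplets}
The dyadic grid with offset $\bs b\in\R^d$ consists of the cubes
$\bs b+2^{-j}(\bs l+[0,1)^d)$, where $\bs l\in\mathbb{Z}^d$ and $j\in\N$ is the
level. Given a finite set of sites $X\subset M$, each cube $Q$ defines a
cluster $\tau=X\cap Q$, and the $2^d$ children $Q'$ of $Q$ define its children
$\tau'$. The \emph{samplets} of $\tau$ are the signed measures whose weight
vectors form an orthonormal basis of
\begin{equation}\label{eq:detail}
\Big(\bigoplus_{\tau'}\Pcal_q|_{\tau'}\Big)\ominus\Pcal_q|_\tau
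\subset\ell^2(\tau).
\end{equation}
The QR construction of \cite{AGM,HM} yields these spaces whenever the
Vandermonde matrices of the clusters have full rank. We denote by $e_\tau(f)$
the Euclidean norm of the coefficients of $f$ with respect to the samplets of
$\tau$. This is the quantity whose decay is fitted in \cite{AGM}.

For a measure $\mu$ and a finite-dimensional space $V$ of functions, set
\[
\Ecal_Q(f,V,\mu):=\min_{v\in V}\int_Q|f-v|^2\,\mathrm{d}\mu,\qquad
\Dcal_Q:=\Ecal_Q-\sum_{Q'}\Ecal_{Q'}\geq0 .
\]
By \eqref{eq:detail} and Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
e_\tau(f)^2=\Dcal_Q\Big(f,\Pcal_q,\sum_{\bs x\in X}\delta_{\bs x}\Big).
\end{equation}

\subsection{Monomials in finite algebras}
A property of points of a finite-dimensional real affine space is
\emph{generic} if it holds outside the zero set of a nonzero polynomial.
Finitely many generic properties hold simultaneously at a generic point. If a
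linear map depends polynomially on a parameter and is surjective, or injective,
for one value, then it is so generically, since some minor is a nonzero
polynomial.

\begin{definition}
Let $B$ be a finite-dimensional commutative unital $\R$-algebra, possibly zero.
A finite set $T\subset\N^n$ \emph{fills} $B$ if the monomials
$\bs\gamma^{\bs\alpha}$, $\bs\alpha\in T$, span $B$ for some, and hence for
generic, $\bs\gamma\in B^n$.
\end{definition}

If $T$ fills $B$, then every superset of $T$ fills every quotient of $B$.
Filling is invariant under permutations of the coordinates. It is also
invariant under a reflection $\alpha_n\mapsto c-\alpha_n$ that keeps $T$ in
$\N^n$. Indeed, a generic $\gamma_n$ is invertible, and we may replace it by
$\gamma_n^{-1}$ and multiply all monomials by $\gamma_n^c$.

A set $S\subset\N^{1+\ell}$ is a \emph{lower set} if it is closed under
decreasing coordinates. For a finite lower set, $B_S$ denotes the quotient of
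$\R[z,t_1,\ldots,t_\ell]$ by all monomials with exponent outside $S$. Thus
$\dim B_S=\#S$. Finally, for $\bs a\in(0,\infty)^n$, we let
\[
\Delta(\bs a):=\Big\{\bs\alpha\in\N^n:\sum_{i=1}^n\alpha_i/a_i\leq1\Big\}.
\]
As $\min_ia_i\to\infty$, we have
$\#\Delta(\bs a)=(1+o(1))\,a_1\cdots a_n/n!$.

\section{Generic order of polynomial reproduction}\label{sec:rank}
This section is devoted to the following maximal rank theorem.

\begin{theorem}\label{thm:main}
There is $q_0=q_0(d)$ such that, for all $1\leq k<d$, all $q\geq q_0$ and all
$m\geq1$, the map $E_{q,m}$ associated with a generic $\bs\gamma\in A_m^d$ has
rank
\[
\min\bigg\{\binom{q+d}{d},\binom{m+k-1}{k}\bigg\}.
\]
\end{theorem}

\begin{corollary}\label{cor:generic}
Let $M_0$ be a compact smooth manifold of dimension $k$. For a residual set of
smooth embeddings $M_0\to\R^d$, the image $M$ has the following property. For
every $q\geq q_0$, the points that are nonspecial in degree $q$ form an open
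subset of full measure. At these points $s_q=m_q$, and no nonzero
$p\in\Pcal_q$ vanishes on $M$ to an order greater than $m_q$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the special jets of order $m_q$ form a proper
algebraic subset of $A_{m_q+1}^d$. In the jet bundle, they therefore form a
closed set which is a countable union of submanifolds of positive codimension.
Thom's transversality theorem \cite[Chapter II, Theorem 4.9]{GG} states that
the maps whose jet extension is transversal to a given submanifold are
residual. We intersect these sets over all the submanifolds and all
$q\geq q_0$. For an embedding in the intersection, the special points form a
closed set which is a countable union of submanifolds of positive codimension.
\end{proof}

For comparison, the vanishing order at a general point of an arbitrary analytic
submanifold is $\mathcal{O}(q^d)$ by \cite[Theorem 12.5]{Izumi}.

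In the rest of this section, $k$ and $d$ are fixed, $q$ tends to infinity along
an arbitrary sequence of integers, and all other objects may depend on $q$
unless stated otherwise.

\subsection{Two degenerations}
The first lemma changes the shape of a simplex and nearly preserves its volume.

\begin{lemma}\label{lem:exchange}
Let $r\geq1$ be an integer with $r<a_1\leq ra_2$. Set $\theta=1-r/a_1$ and
$\bs a'=(a_1/r,ra_2,a_3,\ldots,a_n)$. If $\Delta(\theta\bs a')$ fills $B$, then
so does $\Delta(\bs a)$.
\end{lemma}

\begin{proof}
Choose $y,x\in B$ and $\bs w\in B^{n-2}$ such that the elements
$y^lx^i\bs w^{\bs\beta}$ with $(l,i,\bs\beta)\in\Delta(\theta\bs a')$ span $B$.
Write $i=i_0+ri_1$ with $0\leq i_0<r$, and let $Y=x^r+\eps y$. For small
$\eps\neq0$, the elements
\[
y^lx^{i_0}Y^{i_1}\bs w^{\bs\beta}
=\eps^{-l}(Y-x^r)^lx^{i_0}Y^{i_1}\bs w^{\bs\beta}
\]
still span $B$. Give the variables $(x,Y,\bs w)$ the weights
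$1/a_1,\ldots,1/a_n$. Since $1/a_2\leq r/a_1$, every monomial in the expansion
of the right-hand side has weight at most
\[
\frac{lr}{a_1}+\frac r{a_1}+\frac{i}{ra_2}
+\sum_{\nu\geq3}\frac{\beta_\nu}{a_\nu}\leq\theta+\frac r{a_1}=1 .
\]
Its exponent thus lies in $\Delta(\bs a)$.
\end{proof}

The second lemma lowers the dimension. For a lower set $S\subset\N^{1+\ell}$
with $\ell\geq1$, we define the slices and the stretched slices
\[
S_i:=\{\bs\beta\in\N^\ell:(\bs\beta,i)\in S\},\qquad
S_i^{[n]}:=\big\{(l,\bs\beta')\in\N\times\N^{\ell-1}:
(\lfloor l/n\rfloor,\bs\beta')\in S_i\big\}.
\]
These are lower sets, and $\#S_i^{[n]}=n\,\#S_i$.

\begin{lemma}\label{lem:horace}
Let $L>h\geq 1$ and $1\leq n_1\leq\cdots\leq n_J$ be integers, and set
$i_c=(L-h)(n_1+\cdots+n_{c-1})$ for $1\leq c\leq J+1$. Let
$S\subset[0,h)\times\N^\ell$ be a finite lower set with
$S_{i_{J+1}}=\emptyset$. If $T_c\subset\N^{n}$ fills the algebra of
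$S_{i_c}^{[n_c]}$ for $1\leq c\leq J$, then
\begin{equation}\label{eq:stack}
\bigcup_{c=1}^JT_c\times\{(c-1)L,\ldots,cL-1\}
\end{equation}
fills $B_S$.
\end{lemma}

\begin{proof}
Write $B=B_S$ and $t=t_\ell$, and let $B_c$ be the quotient of $B$ by the
annihilator of $t^{i_c}$. Then $B_1=B$ and $B_{J+1}=0$. For $\bs x\in B^n$ and
$y\in B$, define
\[
V_c=\spn\{\bs x^{\bs\alpha}:\bs\alpha\in T_c\},\qquad W_{J+1}=0,\qquad
W_c=\sum_{b=0}^{L-1}y^bV_c+y^LW_{c+1}.
\]
The affine subspaces $Y_c=z+t^{n_c}\R[t]$ of $B$ satisfy $Y_{c}\supset Y_{c+1}$.
We show by descending induction that $W_c$ maps onto $B_c$ for some
$(\bs x,y)\in B^n\times Y_c$. The case $c=1$ is the assertion.

The space $W_{c+1}$ maps onto $B_{c+1}$ for generic
$(\bs x,y)\in B^n\times Y_c$. This is trivial for $c=J$ and follows from the
induction hypothesis otherwise. We can therefore fix $y=z+t^{n_c}u(t)$ with
$u(0)\neq0$ such that $t^{i_{c+1}}W_{c+1}=t^{i_{c+1}}B$ for generic $\bs x$.
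As $z^h=0$, the binomial theorem gives $y^L\in t^{n_c(L-h)}B$. Hence
$t^{i_c}y^L$ is a multiple of $t^{i_{c+1}}$, and
$t^{i_c}y^LW_{c+1}=t^{i_c}y^LB$. In other words, $y^LW_{c+1}$ maps onto
$y^LB_c$.

In $B_c/yB_c$, we have $z=-t^{n_c}u(t)$ with $u(t)$ invertible. This algebra is
thus generated by $t$ and $\bs t'=(t_1,\ldots,t_{\ell-1})$, and in it
$t^l(\bs t')^{\bs\beta'}$ is a multiple of
$z^{\lfloor l/n_c\rfloor}(\bs t')^{\bs\beta'}$. The latter monomial vanishes in
$B_c$ unless $(l,\bs\beta')\in S_{i_c}^{[n_c]}$. Consequently, $B_c/yB_c$ is a
quotient of the algebra of $S_{i_c}^{[n_c]}$, and $V_c$ maps onto it for
generic $\bs x$. Applying this $L$ times, we see that $\sum_{b<L}y^bV_c$ maps
onto $B_c/y^LB_c$. Together with the preceding paragraph, this completes the
induction.
\end{proof}

\subsection{The asymptotic dimension count}
We now combine the two degenerations.

\begin{lemma}\label{lem:fill}
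Let $S\subset[0,2)\times[0,m)^k$ be lower sets with $m\lesssim q^{d/k}$ and
$\limsup\#S/\dim\Pcal_q<1$. Then $\Delta(q,\ldots,q)\subset\N^d$ fills $B_S$
for all large $q$.
\end{lemma}

\begin{proof}
By enlarging $m$, we may assume that it is an integer with $m\sim q^{d/k}$. Set
$\kappa=d-k$ and $\omega=\log q$. We first prove the following claim by
induction on $\ell=0,\ldots,k$.

\smallskip
\emph{Claim. Suppose that $\bs a\in(0,\infty)^{\kappa+\ell}$ and the integer
$h$ satisfy
\begin{equation}\label{eq:scales}
a_1,\ldots,a_\kappa\sim\omega^k,\qquad
a_{\kappa+1},\ldots,a_{\kappa+\ell}\sim m/\omega^\kappa,\qquad
h\sim\omega^{\kappa(k-\ell)}.
\end{equation}
If $S\subset[0,h)\times[0,m)^\ell$ are lower sets with
$\limsup\#S/\#\Delta(\bs a)<1$, then $\Delta(\bs a)$ fills $B_S$ for all large
$q$.}
\smallskip

For $\ell=0$, we have $B_S=\R[z]/(z^{\#S})$. Take $\gamma_i=\exp(w_iz)$ with
rationally independent $w_i$. The elements
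$\bs\gamma^{\bs\alpha}=\exp((\bs w\cdot\bs\alpha)z)$ have distinct frequencies,
so any $\#S$ of them span $B_S$ by Vandermonde's determinant.

Let $\ell\geq1$, and set $Z=\#\Delta(\bs a)$. By \eqref{eq:scales},
$Z\sim hm^\ell$. Fix $\eps>0$ such that $\#S\leq(1-5\eps)Z$ for large $q$. The
function
\[
g(i)=\#S_i+\eps Z/m,\qquad i\in\N,
\]
is nonincreasing. As $\#S_i\leq hm^{\ell-1}$, it satisfies
$\eps Z/m\leq g\leq CZ/m$ for some constant $C$. Write $\bs a=(\bs a',a_*)$ and
$d'=\kappa+\ell$. For an integer $J$ independent of $q$, put
\[
L=\Big\lfloor\frac{a_*}{J+1}\Big\rfloor,\qquad
T_c=\Delta\Big(\frac c{J+1}\bs a'\Big),\quad 1\leq c\leq J .
\]
Then $h=o(L)$ and
\begin{equation}\label{eq:blocks}
\lim_{q\to\infty}\frac{L\,\#T_c}{Z}
=\frac{d'}{J+1}\Big(\frac c{J+1}\Big)^{d'-1}<\frac dJ .
\end{equation}
We fix $J$ so large that these limits sum to more than $1-\eps$ and that
$dC/(\eps J)\leq\eps$. The reflection $b\mapsto JL-b$ of the last coordinate
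maps the set \eqref{eq:stack} into $\Delta(\bs a)$. It thus suffices to verify
the hypotheses of Lemma~\ref{lem:horace}.

Starting from $i_1=0$, define
\[
n_c=\big\lfloor(1-\eps)\,\#T_c/g(i_c)\big\rfloor,\qquad
i_{c+1}=i_c+(L-h)n_c .
\]
The $n_c$ are nondecreasing in $c$, since the $T_c$ increase and $g$ does not.
Moreover, $n_c\sim m/a_*\sim\omega^\kappa\to\infty$. The set $S_{i_c}^{[n_c]}$
lies in $[0,n_ch)\times[0,m)^{\ell-1}$ and has at most $(1-\eps)\#T_c$
elements. By the induction hypothesis, $T_c$ fills its algebra for large $q$.

It remains to show that $i_{J+1}\geq m$. For large $q$, we have
\[
\Sigma:=\sum_{c=1}^J(i_{c+1}-i_c)g(i_c)
=\big(1-\eps+o(1)\big)\sum_{c=1}^JL\,\#T_c\geq(1-2\eps)Z .
\]
By \eqref{eq:blocks}, each step $i_{c+1}-i_c$ is at most $dm/(\eps J)$. If
$i_{J+1}<m$, the monotonicity of $g$ would give
\[
\Sigma\leq\sum_{i<m}g(i)
+\frac{dm}{\eps J}\sum_{c=1}^J\big(g(i_c)-g(i_{c+1})\big)
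\leq\#S+\eps Z+\frac{dC}{\eps J}Z\leq(1-3\eps)Z .
\]
This contradiction proves the claim.

To deduce the lemma, let $r=\lfloor q^{1/k}/\omega\rfloor$. Starting from
$(q,\ldots,q)$, apply the transformation $\bs a\mapsto\theta\bs a'$ of
Lemma~\ref{lem:exchange} once for every pair $i\leq\kappa<i'$, dividing $a_i$
and multiplying $a_{i'}$ by $r$. Inductively, before each of these $k\kappa$
steps we have $a_{i'}\geq a_i\geq(1-o(1))q/r^{k-1}$. Hence
$r/a_i\lesssim\omega^{-k}$, the step is admissible, and $\theta=1-o(1)$. The
final vector has $\kappa$ entries $(1-o(1))q/r^k$ and $k$ entries
$(1-o(1))qr^\kappa$. It satisfies \eqref{eq:scales} with $\ell=k$ and $h=2$,
and its simplex has $(1+o(1))\dim\Pcal_q$ elements. This simplex fills $B_S$ by
the claim, and so does $\Delta(q,\ldots,q)$ by Lemma~\ref{lem:exchange}.
\end{proof}

For $\bs\gamma,\bs\xi\in A_m^d$ and $0\leq n\leq m$, we set
$D_{\bs\xi}p:=\sum_{i=1}^d\xi_i\,(\partial_ip)(\bs\gamma)$ and consider
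\[
F_{m,n}\colon\Pcal_q\to A_m\times A_n,\qquad
p\mapsto\big(p(\bs\gamma),\,D_{\bs\xi}p\bmod\mf^n\big).
\]
In particular, $F_{m,0}=E_{q,m}$.

\begin{corollary}\label{cor:two}
Assume that $m/m_q\to\mu$ and $n/m_q\to\nu$ with $\mu<\infty$, and let
$\vartheta=\mu^k+\nu^k$. For large $q$ and generic $(\bs\gamma,\bs\xi)$, the
map $F_{m,n}$ is surjective if $\vartheta<1$ and injective if $\vartheta>1$.
\end{corollary}

\begin{proof}
In $B=\R[z,\bs t]/(\mf^m,z\mf^n,z^2)$, we have
$p(\bs\gamma+z\bs\xi)=p(\bs\gamma)+zD_{\bs\xi}p$. Thus $F_{m,n}$ is the
evaluation at a generic point of $B^d$. Since $\dim B/\dim\Pcal_q\to\vartheta$,
the first assertion follows from Lemma~\ref{lem:fill}.

If $\vartheta>1$, choose $\delta$ slightly larger than $\vartheta^{1/d}-1$, so
that $0<(1+\delta)^d-\vartheta<\delta^d$. Let $q'=\lfloor\delta q\rfloor$. By
Lemma~\ref{lem:fill}, a generic evaluation $\Pcal_{q+q'}\to B$ is surjective
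for large $q$. Its kernel then has dimension
\[
\big((1+\delta)^d-\vartheta+o(1)\big)\dim\Pcal_q<\dim\Pcal_{q'}.
\]
If this kernel contained a nonzero $p\in\Pcal_q$, it would contain
$p\,\Pcal_{q'}$, which is impossible.
\end{proof}

\subsection{The exact dimension count}
The next lemma shows that one relation among the Taylor coefficients produces a
whole family of relations involving $D_{\bs\xi}$.

\begin{lemma}\label{lem:derive}
Let $A=A_m$, and assume that $E_{q,m}$ is not surjective for any
$\bs\gamma\in A^d$. For generic $\bs\gamma$ and every $\bs\xi\in A^d$, there
are a nonzero functional $\lambda\in A^*$ and a linear map $A\to A^*$,
$v\mapsto\lambda_v$, such that
\begin{equation}\label{eq:relation}
\lambda_v\big(p(\bs\gamma)\big)+\lambda(v\,D_{\bs\xi}p)=0
\qquad\text{for all }v\in A,\ p\in\Pcal_q .
\end{equation}
Moreover, every $\lambda_v$ vanishes on the square of the ideal
$I=\{u\in A:\lambda(uA)=0\}$.
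\end{lemma}

\begin{proof}
The matrix of $E_{q,m}$ has entries that are polynomial in $\bs\gamma$, and its
rows are dependent over the field of rational functions. Clearing denominators,
we obtain a nonzero polynomial map $\Lambda\colon A^d\to A^*$ with
$\Lambda(\bs\gamma)(p(\bs\gamma))=0$ for all $\bs\gamma$ and $p\in\Pcal_q$.
Choose $\bs\gamma$ such that the symmetric bilinear form
$(u,u')\mapsto\Lambda(\bs\gamma)(uu')$ has the largest rank that occurs. This
is a generic condition, and it implies $\lambda:=\Lambda(\bs\gamma)\neq0$. Set
\[
\lambda_v:=\frac{\mathrm{d}}{\mathrm{d}s}
\Lambda(\bs\gamma+sv\bs\xi)\Big|_{s=0}.
\]
This is linear in $v$, and differentiating the identity satisfied by $\Lambda$
gives \eqref{eq:relation}.

The form associated with $\bs\gamma+sv\bs\xi$ has constant rank for small $s$,
and its kernel at $s=0$ is $I$. Every $u\in I$ therefore extends to a smooth
curve $u(s)$ with $\Lambda(\bs\gamma+sv\bs\xi)(u(s)u')=0$ for all $u'\in A$.
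Differentiation yields $\lambda_v(uu')+\lambda(\dot u(0)u')=0$. For $u'\in I$,
the second term vanishes.
\end{proof}

To count these relations, we need two estimates for the function
$H_I(n):=\dim A_m/(I+\mf^n)$.

\begin{lemma}\label{lem:hilbert}
Let $I$ be a proper ideal of $A_m$.
\begin{enumerate}[(i)]
\item For $1\leq m'\leq m$, we have
\[
H_{I^2}(m)-H_{I^2}(m')\leq k2^k\,\frac{m-m'}{m'}\,H_I(m).
\]
\item If $R\geq2$ is an integer and $I\not\subset\mf^{\lceil m/R\rceil}$, then
\[
H_I(m)\leq kR^{k-1}H_I\big(\lceil2m/R\rceil\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Order the monomials first by degree and then lexicographically. The initial
exponent of a nonzero element is the exponent of its smallest monomial. Let
$S_I$ be the set of $\bs\beta\in\N^k$ with $|\bs\beta|<m$ that are not initial
exponents of elements of $I$. This is a lower set, and Gaussian elimination
shows that $H_I(n)=\#\{\bs\beta\in S_I:|\bs\beta|<n\}$.

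(i) If $u\in I$ has initial exponent $\lfloor\bs\beta/2\rfloor$ and
$|\bs\beta|<m$, then a monomial multiple of $u^2$ has initial exponent
$\bs\beta$. Hence $\bs\beta\mapsto\lfloor\bs\beta/2\rfloor$ maps $S_{I^2}$ into
$S_I$, and $\#S_{I^2}\leq2^kH_I(m)$. Next, each $\bs\beta\in S_{I^2}$ of degree
$n$ gives $n$ pairs $(i,\bs\beta-l\bs e_i)\in\{1,\ldots,k\}\times S_{I^2}$,
where $1\leq l\leq\beta_i$. For given $n$, each pair determines $\bs\beta$.
Thus $S_{I^2}$ has at most $k\,\#S_{I^2}/n$ elements of degree $n$. Summing
over $m'\leq n<m$ proves (i).

(ii) Some element of $I$ has an initial exponent $\bs\eta$ with
$|\bs\eta|<m/R$. Every $\bs\beta\in S_I$ then has an index $i$ with
$\beta_i<\eta_i<m/R$. Keep this coordinate and replace every other coordinate
$\beta_l$ by $\lfloor\beta_l/R\rfloor$. The result lies in $S_I$ and has degree
less than $2m/R$. For a given index and a given result, there are at most
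$R^{k-1}$ choices of $\bs\beta$.
\end{proof}

The exponent $k-1$ in (ii), in place of $k$, is what makes the following
argument work.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the theorem fails. Then, for some $k$ and along a sequence
$q\to\infty$, there are integers $m$ such that $E_{q,m}$ is neither injective
nor surjective for any $\bs\gamma\in A_m^d$. Surjectivity is preserved when $m$
decreases, and injectivity when $m$ increases. Corollary~\ref{cor:two} with
$n=0$ therefore forces $m/m_q\to1$.

Fix an integer $R>4^{k+1}k^2$, let $\eps=2(2/R)^k<1/2$, and set
\[
n=\lceil m/R\rceil,\qquad m'=\lceil(1-\eps)m\rceil,\qquad
n'=\lceil2m/R\rceil .
\]
We have $1+R^{-k}>1$ and $(1-\eps)^k+(2/R)^k\leq1-\eps/2<1$. Let $A=A_m$. By
Corollary~\ref{cor:two}, for large $q$ we can choose $\bs\gamma,\bs\xi\in A^d$
such that $F_{m,n}$ is injective, the map $F_{m',n'}$ of their truncations is
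surjective, and Lemma~\ref{lem:derive} applies. Let $\lambda$, $\lambda_v$ and
$I$ be as in that lemma. The ideal $I$ is proper because $\lambda\neq0$.

Take a nonzero $p\in\Pcal_q$ with $p(\bs\gamma)=0$. By \eqref{eq:relation}, we
have $D_{\bs\xi}p\in I$. The injectivity of $F_{m,n}$ gives
$D_{\bs\xi}p\notin\mf^n$. Hence Lemma~\ref{lem:hilbert}\,(ii) yields
\begin{equation}\label{eq:thin}
H_I(m)\leq kR^{k-1}H_I(n').
\end{equation}

The map $v\mapsto\lambda(v\,\cdot)$ from $A$ to $A^*$ has kernel $I$. By
counting dimensions, its range consists of all functionals that vanish on $I$.
There is thus a subspace $U\subset A$ of dimension $H_I(n')$ which is mapped
bijectively onto the functionals that vanish on $I+\mf^{n'}$. Suppose that
$v\in U$ and that $\lambda_v$ vanishes on $\mf^{m'}$. The pair
$(\lambda_v,\lambda(v\,\cdot))$ is then a functional on $A_{m'}\times A_{n'}$,
and it annihilates the range of $F_{m',n'}$ by \eqref{eq:relation}. By
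surjectivity the pair is zero, and so $v=0$. Since all $\lambda_v$ vanish on
$I^2$, it follows that $U$ embeds into the dual of $(I^2+\mf^{m'})/I^2$. With
Lemma~\ref{lem:hilbert}\,(i), we obtain
\begin{equation}\label{eq:many}
H_I(n')\leq H_{I^2}(m)-H_{I^2}(m')\leq k2^{k+1}\eps\,H_I(m).
\end{equation}
Combining \eqref{eq:thin} and \eqref{eq:many} and dividing by $H_I(m)>0$ gives
\[
1\leq k^22^{k+1}R^{k-1}\eps=4^{k+1}k^2/R<1,
\]
a contradiction.
\end{proof}

\section{Samplet decay on submanifolds}\label{sec:decay}
We now fix $q$ and relate the order $s_q$ to samplet coefficients. The upper
bound follows the proof of \cite[Theorem 3.1]{AGM}, with a different choice of
the subtracted polynomial.

\begin{theorem}\label{thm:upper}
Let $\bs x_0\in M$ and $f\in C^\alpha(\bs x_0)$. For all sufficiently small $r$
and every cluster $\tau\subset M\cap B_r(\bs x_0)$, we have
\[
e_\tau(f)\lesssim r^{\min\{\alpha,\,s_q(\bs x_0)\}}\sqrt{\#\tau},
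\]
with a constant that does not depend on the data sites.
\end{theorem}

\begin{proof}
Let $s=s_q(\bs x_0)$, and let $P$ be the polynomial in the definition of
$C^\alpha(\bs x_0)$. There is $p\in\Pcal_q$ with
$p(\bs\gamma(\bs t))=P(\bs t)+\mathcal{O}(\|\bs t\|_2^s)$. Hence
$|f-p|\lesssim r^{\min\{\alpha,s\}}$ on $\tau$. The vanishing moments and
Bessel's inequality give $e_\tau(f)=e_\tau(f-p)\leq\|f-p\|_{\ell^2(\tau)}$.
\end{proof}

At a nonspecial point, this bound is attained along the branch through the
point. Consider sets $X_N\subset M$ of $N$ sites whose empirical measures
converge weakly to $\rho\,\mathcal{H}^k|_M$, where $\mathcal{H}^k$ is the
Hausdorff measure and $\rho$ is continuous. Independent samples from this
measure qualify almost surely. Let $Q_j$ be the cube of level $j$ containing
$\bs x_0$, and write $e_{j,N}(f)=e_{X_N\cap Q_j}(f)$.

\begin{theorem}\label{thm:lower}
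Let $\bs x_0$ be nonspecial in degree $q$, let $\rho(\bs x_0)>0$, and set
$s=m_q$. For almost every offset of the dyadic grid, the following holds. If
$f$ is smooth and its Taylor expansion at $\bs x_0$ lies outside the proper
subspace $E_{q,s+1}(\Pcal_q)$ of $A_{s+1}$, then
\begin{align}
\limsup_{N\to\infty}\frac{e_{j,N}(f)}{\sqrt N}&\lesssim2^{-j(s+k/2)}
\quad\text{for all large }j,\label{eq:up}\\
\liminf_{N\to\infty}\frac{e_{j,N}(f)}{\sqrt N}&\gtrsim2^{-j(s+k/2)}
\quad\text{for infinitely many }j.\label{eq:low}
\end{align}
\end{theorem}

\begin{proof}
Weak convergence gives $\limsup_N\#(X_N\cap Q_j)/N\lesssim2^{-jk}$, so
\eqref{eq:up} follows from Theorem~\ref{thm:upper}.

For \eqref{eq:low}, assume that $\bs x_0=\bs0$. We use the orthogonal
projection onto the tangent space $T_{\bs0}M$ as a chart, and we extend
polynomials on $T_{\bs0}M$ to $\R^d$ through this projection. Choose preimages
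under $E_{q,s}$ of the monomials of degree less than $s$, and complete them by
a basis of $\ker E_{q,s}$ to a basis $\{p_i\}$ of $\Pcal_q$. As $E_{q,s+1}$ is
injective, we have
\[
p_i(\bs x)=g_i(\bs x)+\mathcal{O}\big(\|\bs x\|_2^{\deg g_i+1}\big),
\qquad\bs x\in M,
\]
with linearly independent homogeneous polynomials $g_i$ on $T_{\bs0}M$ of
degree at most $s$. Their span $\Pi$ contains all polynomials on $T_{\bs0}M$ of
degree less than $s$. Similarly, there are $p\in\Pcal_q$ and a form $G$ of
degree $s$ with $f-p=G+\mathcal{O}(\|\bs x\|_2^{s+1})$ on $M$. The assumption
on $f$ implies $G\notin\Pi$. Let $\nu=\rho(\bs0)\mathcal{H}^k|_{T_{\bs0}M}$.

We first find a cube on which $G$ has a nonzero detail. Take an auxiliary
dyadic grid none of whose hyperplanes contains $\bs0$. The boundaries of all
its cubes are then $\nu$-null. Its unit cube $K$ containing $\bs 0$ satisfies
$\Ecal_{K}(G,\Pi,\nu)>0$. Since $\Pi$ contains the constants, the sum of
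$\Ecal_Q(G,\Pi,\nu)$ over the cubes $Q\subset K$ of level $l$ tends to zero as
$l\to\infty$. By telescoping, $\Dcal_Q(G,\Pi,\nu)>0$ for some cube $Q$ of some
level $l$. Choose $\bs a\in T_{\bs0}M$ in the interior of $Q$. The map
$\bs x\mapsto2^l(\bs x-\bs a)$ preserves $\Pi$, and it changes $\nu$ and the
class of $G$ modulo $\Pi$ only by positive factors. The image of $Q$ is
therefore a unit cube $Q_*$ with $\bs0$ in its interior and
\[
\Dcal_*:=\Dcal_{Q_*}(G,\Pi,\nu)>0 .
\]
The boundaries of $Q_*$ and of its children are $\nu$-null.

By the ergodicity of the doubling map, $(2^j\bs b)_j$ is dense modulo
$\mathbb{Z}^d$ for almost every offset $\bs b$. For such an offset, there are
levels $j_n\to\infty$ with $2^{j_n}Q_{j_n}\to Q_*$. Define
\begin{gather*}
\nu_{j,N}=\frac{2^{jk}}N\sum_{\bs x\in X_N}\delta_{2^j\bs x},\\
G_j=2^{js}(f-p)(2^{-j}\,\cdot),\qquad
g_{i,j}=2^{j\deg g_i}p_i(2^{-j}\,\cdot).
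\end{gather*}
By \eqref{eq:pyth},
\begin{equation}\label{eq:rescaled}
2^{j(2s+k)}\,e_{j,N}(f)^2/N
=\Dcal_{2^jQ_j}\big(G_j,\spn\{g_{i,j}\}_i,\nu_{j,N}\big).
\end{equation}
If first $N\to\infty$ and then $j\to\infty$, the measures $\nu_{j,N}$ converge
vaguely to $\nu$. As vague convergence is metrizable, we can choose $N_n$ such
that $\nu_{j_n,N_n}\to\nu$ and such that the value of \eqref{eq:rescaled} at
$(j_n,N_n)$ is within $1/n$ of its lower limit in $N$ at level $j_n$.

On bounded parts of the supports, the differences $G_{j_n}-G$ and
$g_{i,j_n}-g_i$ tend to zero uniformly. Hence the Gram matrices of the rescaled
functions on $2^{j_n}Q_{j_n}$ and on its children converge to those of $G$ and
the $g_i$ on $Q_*$ and on its children. If the limit cube has positive
$\nu$-measure, the Gram matrix of the $g_i$ is invertible, and the least
squares error converges to that of the limit. If it has measure zero, the error
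is bounded by the squared norm of $G_{j_n}$, which tends to zero. Thus
\eqref{eq:rescaled} tends to $\Dcal_*>0$ along $(j_n,N_n)$, which proves
\eqref{eq:low}.
\end{proof}

By Corollary~\ref{cor:generic}, Theorems~\ref{thm:upper} and~\ref{thm:lower}
apply with $s_q=m_q$ at almost every point of a generic compact submanifold
with positive sampling density, for every $q\geq q_0$. This answers the
question of the introduction.

\section{Examples}\label{sec:examples}
The following examples show that the gain starts in low degree, and that
neither the threshold nor the genericity assumption can be dropped.

\subsection{Surfaces in three dimensions}
For $k=2$ and $d=3$, we have $m_q=(1+o(1))\,q^{3/2}/\sqrt3$. The first generic
orders are listed in Table~\ref{tab:orders}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Degree $q$ & 1 & 2 & 3 & 4\\\hline\hline
Order on a plane & 2 & 3 & 4 & 5\\\hline
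Order on a generic surface & 2 & 3 & 5 & 7\\\hline
Upper bound $m_q$ & 2 & 4 & 5 & 7\\\hline
\end{tabular}
\medskip
\caption{\label{tab:orders}Orders of ambient polynomials on surfaces in $\R^3$.}
\end{table}

These values follow from the result on quartics quoted in the introduction, but
they are easy to check directly. If $\ell=0$ is the equation of the tangent
plane, then $\ell^2\in\ker E_{2,4}$. As $\dim\Pcal_2=\dim A_4=10$, this gives
$s_2=3$. Next, let $\Pi_q$ be the span of the lowest-order forms of the
functions $p\circ\bs\gamma$, $p\in\Pcal_q$. Then
$\Pi_q\Pi_{q'}\subset\Pi_{q+q'}$, and $s_q\geq m$ holds if $\Pi_q$ contains all
forms of degree less than $m$. On the graph of
\[
t_1t_2+(t_1^3+t_2^3)+(t_1^5+t_2^5),
\]
the three summands belong to $\Pi_1$, $\Pi_2$ and $\Pi_3$, respectively.
Multiples of the first two give all quartic forms in $\Pi_3$, and hence all
quintic forms in $\Pi_4$. Multiples of the first and the third then give all
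sextic forms in $\Pi_4$.

\subsection{Necessity of a threshold}
On every hypersurface, $\ell^q$ lies in the kernel of $E_{q,2q}$. Maximal rank
therefore fails whenever $\binom{q+d}{d}\leq\binom{2q+d-2}{d-1}$. For $d\geq3$,
this includes $q=d-1$, so that $q_0(d)\geq d$. For $d=3$, it gives the pairs
$(q,m)=(2,4)$, $(3,6)$ and $(4,8)$.

According to \cite[Conjecture 2.2(1)]{Huizenga}, these are the only failures
for general multiple points on a very general complex surface of degree
$\delta\geq6$ in $\mathbb{P}^3$. Theorem~\ref{thm:main} confirms this for one
point of any multiplicity whenever $q\geq q_0(3)$ and $\delta\geq m_q$. Indeed,
since $\delta>q$, the sections of $\mathcal{O}(q)$ on the surface are the
polynomials of degree at most $q$. Being nonspecial is an open condition on the
irreducible family of surfaces of degree $\delta$ with a smooth marked point.
It holds for the graph of a generic polynomial of degree $m_q$, to which we may
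add planes that avoid the point.

\subsection{Algebraic manifolds}
If $M$ lies in a fixed algebraic variety of dimension $k$, then
$\dim\Pcal_q|_M=\mathcal{O}(q^k)$ and hence $s_q=\mathcal{O}(q)$. On a sphere
of dimension $k\geq2$, there is no gain at all. To see this, write the sphere
as the graph of $1-(1-t_1^2-\cdots-t_k^2)^{1/2}$ and substitute
$\bs t=(\zeta,\mathrm{i}\zeta,0,\ldots,0)$ in the Taylor series. Every
$p\in\Pcal_q$ becomes a polynomial of degree at most $q$ in $\zeta$. Thus
$t_1^{q+1}$ is not in the range of $E_{q,q+2}$, and $s_q=q+1$. In particular,
the effect is absent on the sphere used in the experiments of \cite{AGM}.

\section{Conclusion}\label{sec:conclusion}
The saturation order of samplets depends on the geometry of the data sites as
well as on the polynomial degree. It is $q+1$ on planes and on spheres of
dimension at least two. On a generic submanifold it equals, for large $q$, the
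largest value $m_q$ that the dimension of the polynomial space allows. The
results assume that the sites lie exactly on the manifold, and the constants in
Section~\ref{sec:decay} depend on its jet at the point. We have not quantified
these constants or the effect of perturbed sites. The smallest admissible
threshold also remains open; for surfaces in $\R^3$, Huizenga's conjecture
predicts that it is $5$.

\end{document}
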